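# Infinite-Dimensional Diffusion Models Are Well Posed Exactly Down to the Minimal Null-Control Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear noising processes $dX_t=AX_t\,dt+B\,dW_t$ on a Hilbert space give a valid diffusion model for every data distribution. The answer depends on one number, the minimal time $T_0$ in which the system $\dot x=Ax+Bu$ can be steered to zero. At noise levels above $T_0$, the reverse SDE has a unique strong solution for every data law with a second moment, and its discretization obeys a dimension-independent error bound without any Lipschitz assumption. The noise may be degenerate, it need not commute with $A$, and the score need not exist. Under a mixing assumption the threshold is exact: at levels arbitrarily close to $T_0$, some compactly supported law has a denoiser that jumps, so its time reversal is not generated by a Brownian motion. A function-valued noising process therefore works for all data if and only if it is strong Feller. The standard process with trace-class noise is not, and we exhibit data for which its sampler, given the exact denoiser, returns zero however fine the time grid. In contrast, a heat equation forced by one scalar Brownian motion can generate every distribution on $L^2(0,1)$ with a second moment.

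## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data by reversing a process that turns data into noise. When the data are functions, this process is naturally posed on a Hilbert space $H$. Pidstrigach, Marzouk, Reich and Wang (2024), abbreviated PMRW below, developed this view for the forward equation
$$dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t. \tag{1}$$
They proved that the reverse SDE has a unique strong solution for two classes of data: laws supported in a ball of the Cameron–Martin space $U=C^{1/2}H$, and laws with a regular density against a Gaussian measure. They also proposed, for future work, replacing (1) by a stochastic partial differential equation.

Both data classes are defined by behaviour at infinitely high frequency, which discretized samples do not reveal. It is therefore natural to ask for a noising process that works whatever the data are. We characterize such processes among all equations
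$$dX_t=AX_t\,dt+B\,dW_t,\qquad X_0\sim\mu, \tag{2}$$
where $A$ generates a strongly continuous semigroup and $B$ is bounded.

### 1.1 Challenges in Treating General Noising Processes

**The reverse drift.** In finite dimensions, the reverse drift contains $BB^*\nabla\log p_t$. In infinite dimensions, the law of $X_t$ can be singular to all its translates in the direction of the noise, even when the model works perfectly (Section 6.3). The reverse SDE must be written without this derivative.

**The source of randomness.** High frequencies can hide a feature of the data down to some noise level and reveal it completely just below. The time reversal then makes a random decision in zero time, which no Brownian motion can supply.

**The loss and the time grid.** If $A$ and $B$ do not commute, no scalar signal-to-noise ratio is available to weight the loss or to place the time steps.

### 1.2 Contributions

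We resolve all three issues using the cost of steering a state to zero. Let $T_0\in[0,\infty]$ be the minimal time in which every state can be steered to zero.

Theorem 4 shows that, for every data law with a second moment, the reverse SDE has a unique strong solution at all noise levels above $T_0$. Theorem 5 shows, under a mixing assumption, that $T_0$ cannot be lowered. Together they classify the noising processes that work for all data (Corollary 6). The threshold for continuity of the denoiser is unchanged by bounded nonlinear drifts in the noise directions (Corollary 7).

Theorem 9 bounds the error of the discretized sampler with a learned denoiser. It assumes no regularity of the true or the learned denoiser, and the control cost enters the number of steps through a log-determinant.

For (1) with trace-class $C$ we have $T_0=\infty$. Theorem 8 gives data arbitrarily close to a point mass at $x_0\neq0$ for which the exact sampler returns $0$. This example also contradicts the continuity assertion in the time-reversal theorem of PMRW. Section 6 shows that the SPDE they proposed has $T_0=0$, and that damping only slightly stronger than logarithmic is already enough.

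### 1.3 Related Work

PMRW is the closest work. Franzese et al. (2023) and Lim et al. (2023) formulate diffusion models with more general evolution equations, and Mirafzali et al. (2025) compute logarithmic derivatives for linear SPDEs. Pieper-Sethmacher and Paulin (2026) use an $h$-transform for targets that are absolutely continuous with respect to a Gaussian. They note that Cameron–Martin data become so after brief noising by a diagonal SPDE. Yu et al. (2026) obtain strong solutions for stochastic interpolants under Cameron–Martin hypotheses. We know of no earlier necessary and sufficient condition on the noising process, and no well-posedness result for arbitrary data with degenerate noise.

Several of our ingredients are classical.

- The equivalence of null controllability and the strong Feller property is in Da Prato and Zabczyk (2014, Section 9.4). Goldys and Maslowski (2008) construct Ornstein–Uhlenbeck bridges in that setting.
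- Backward noise representations of Gaussian processes come from stochastic realization theory (Lindquist and Picci, 2015).
- Our uniqueness step is a Hilbert-space version of the innovations theorem of Allinger and Mitter (1981). We give a short proof.
- The counterexample rests on the detection threshold $\sqrt{2\log n}$ for one signal among $n$ (Ingster, 1997). Sharp thresholds were used against finite-dimensional diffusion samplers by Montanari and Vu (2025) and Xun and Price (2026).
- Theorem 9 extends information-theoretic discretization arguments for isotropic noise (Benton et al., 2024; Reeves and Pfister, 2025; Aghapour and Bayraktar, 2026).

### 1.4 A Primer on Null Controllability

Let $H$ and $E$ be separable real Hilbert spaces, let $S_t=e^{tA}$, and let $B:E\to H$ be bounded. We take $B$ injective, without loss of generality. A control $u\in L^2(\mathbb R_+;E)$ moves the state $x$ to $S_tx+L_tu$ at time $t$, where
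$$L_tu=\int_0^tS_{t-r}Bu(r)\,dr .$$
The *cost* of steering $x$ to zero in time $t$ is
$$|x|_t=\inf\{\|u\|:S_tx+L_tu=0\}=\sup\{\langle S_tx,\phi\rangle:\|L_t^*\phi\|\le1\}\in[0,\infty]. \tag{3}$$
The second equality follows from the Riesz representation theorem. Thus $|\cdot|_t$ is a lower semicontinuous seminorm that may take the value $\infty$. Waiting after or before applying a control gives
$$|x|_{t+r}\le|x|_t,\qquad |x|_{t+r}\le|S_rx|_t. \tag{4}$$

If $|x|_t<\infty$, let $\Gamma_tx$ be the solution of $L_tu=S_tx$ of least norm. It lies in $\overline{\operatorname{ran}}\,L_t^*$ and has norm $|x|_t$. The *minimal null-control time* is
$$T_0=\inf\{t>0:\ |x|_t<\infty\text{ for all }x\in H\}.$$
For $t>T_0$, the closed graph theorem shows that $\Gamma_t$ is bounded. We then put $G_t=\Gamma_t^*\Gamma_t$, so that $|x|_t^2=\langle x,G_tx\rangle$.

## 2 The Forward and Reverse SDEs

Throughout, $\mu$ is a probability measure on $H$ with finite second moment, and all $\sigma$-fields are completed.

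### 2.1 Forward SDE

Let $W$ be a cylindrical Wiener process on $E$, independent of $X_0$, and write $W(u)=\int\langle u,dW\rangle$. The solution of (2), tested against $\phi\in H$, is
$$X_t(\phi)=\langle S_tX_0,\phi\rangle+Z_t(\phi),\qquad Z_t(\phi)=W(L_t^*\phi).$$
We identify $X_t$ with its sequence of coordinates in a fixed orthonormal basis. If every $L_t$ is Hilbert–Schmidt, then $X_t\in H$, and we call the process *function-valued*. We do not require this, so white noise is allowed.

Let $\gamma_t$ be the law of $Z_t$. For $u\in\overline{\operatorname{ran}}\,L_t^*$, the variable $W(u)$ is a measurable linear function of $Z_t$, which we denote by $[Z_t,u]$. If $|x|_t<\infty$, the Cameron–Martin theorem says that $Z_t+S_tx$ has density $\exp([y,\Gamma_tx]-\frac12|x|_t^2)$ with respect to $\gamma_t$.

The *denoiser* and the *denoiser process* are
$$m_t(y)=\mathbb E[X_0\mid X_t=y],\qquad M_t=m_t(X_t).$$
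Given a horizon $T$, put $\mathcal G_t=\sigma(X_r:t\le r\le T)$. The Markov property gives $M_t=\mathbb E[X_0\mid\mathcal G_t]$. We keep the forward time index throughout, so filtrations grow as $t$ decreases.

### 2.2 The Backward Noise

Fix $T>T_0$. Let $\mathcal N_t\subset L^2(0,T;E)$ consist of the controls $u$ that vanish after time $t$ and satisfy $L_tu=0$. These are the perturbations of the noise that leave no trace from time $t$ onwards. Let $P_t$ be the orthogonal projection onto $\mathcal N_t$. The spaces $\mathcal N_t$ increase with $t$, and null controllability forces them to do so in an absolutely continuous way.

**Lemma 1.** *There is a partial isometry $J:L^2(0,T;E)\to L^2(T_0,T;\ell^2)$, vanishing on $\mathcal N_T^\perp$, such that for $T_0<s<t\le T$ it is isometric on the range of $P_t-P_s$ and satisfies $J(P_t-P_s)=\mathbf 1_{(s,t)}J$.*

For $s<t$ we have $\Gamma_sx-\Gamma_tx\in\mathcal N_t$ and $\Gamma_tx\perp\mathcal N_t$. Hence there is a function $h^x:(T_0,T)\to\ell^2$, linear in $x$, with
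$$J\Gamma_tx=\mathbf 1_{(t,T)}h^x,\qquad \int_s^t\|h^x_r\|^2\,dr=|x|_s^2-|x|_t^2. \tag{5}$$
We fix a version that is jointly measurable in $(x,r)$. For a state $y$ and a path $\eta$, define
$$\Phi_t(y,\eta)(\phi)=\big[y,(1-P_T)L_t^*\phi\big]+\int_t^T\big\langle (JL_t^*\phi)(r),d\eta_r\big\rangle .$$
This linear map does not depend on the data.

**Lemma 2.** *On an extension of the probability space there is a cylindrical Wiener process $\bar W$ on $\ell^2$, independent of $(X_0,X_T)$, such that*
$$X_t=\Phi_t(X_T,\eta)\quad(T_0<t\le T),\qquad d\eta_r=h_r^{X_0}\,dr+d\bar W_r .$$
*Let $\mathcal F_t$ be generated by $X_T$ and the increments of $\eta$ on $[t,T]$. The conditional law of $(X_r)_{0\le r\le t}$ given $\mathcal F_t$ depends only on $X_t$.*

Both lemmas are proved in Appendix A.

### 2.3 Reverse SDE

We replace the score by $g_r(y)=\mathbb E[h_r^{X_0}\mid X_r=y]$. The *reverse SDE* is
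$$Y_t=\Phi_t(Y_T,\eta),\qquad d\eta_r=g_r(Y_r)\,dr+d\widetilde W_r, \tag{6}$$
where $\widetilde W$ is a cylindrical Wiener process run downwards from $T$.

A *solution* has an initial law absolutely continuous with respect to $\gamma_T$ and a progressively measurable drift $v$. We require $\int_t^T\|v_r\|^2dr<\infty$ almost surely for each $t>T_0$, and $v_r=g_r(Y_r)$ almost surely for almost every $r$. By Girsanov's theorem, the law of $Y_r$ is then absolutely continuous with respect to $\gamma_r$, so the version of $g_r$ does not matter.

For $A=-\frac12$ and $B=\mathrm{Id}$, one can take $h_r^x=x/(2\sinh(r/2))$, and (6) becomes
$$Y_t=\frac{\sinh(t/2)}{\sinh(T/2)}Y_T+\int_t^T\frac{\sinh(t/2)}{\sinh(r/2)}\Big(\frac{m_r(Y_r)}{2\sinh(r/2)}\,dr+d\widetilde W_r\Big).$$
This is the variation-of-constants form of the reverse SDE in PMRW, with $H$ taken to be their space $U$.

### 2.4 Training Loss

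Take a grid $T=t_0>\dots>t_N=\delta>T_0$ and put
$$\Delta_k=G_{t_{k+1}}-G_{t_k},\qquad \|x\|_k^2=\langle x,\Delta_kx\rangle .$$
Thus $\|x\|_k^2$ is the extra control energy needed when the deadline moves from $t_k$ to $t_{k+1}$. For measurable $H$-valued approximations $\hat m_k$ of $m_{t_k}$, define
$$\mathrm{Loss}=\sum_{k<N}\mathbb E\|m_{t_k}(X_{t_k})-\hat m_k(X_{t_k})\|_k^2. \tag{7}$$
Each $\Delta_k$ is bounded. Hence (7) differs by a finite constant from the trainable objective $\sum_k\mathbb E\|X_0-\hat m_k(X_{t_k})\|_k^2$.

## 3 Well-Posedness of the Reverse SDE

A negative result should not depend on how one writes the reverse SDE. We therefore use the following intrinsic property.

**Definition 3.** The time reversal is *Brownian on $(a,T]$* if, on some extension of the probability space, there is a cylindrical Wiener process independent of $X_T$ with the following property. Let $\mathcal F_t$ be generated by $X_T$ and the increments of this process on $[t,T]$. For each $t\in(a,T]$, the variable $X_t$ is $\mathcal F_t$-measurable, and the conditional law of $(X_r)_{0\le r\le t}$ given $\mathcal F_t$ depends only on $X_t$.

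If this holds, then $M_t=\mathbb E[X_0\mid\mathcal F_t]$ is a square-integrable martingale in a Brownian filtration. It therefore has a continuous version on $(a,T]$.

### 3.1 Existence and Uniqueness Above the Minimal Time

**Theorem 4.** *Let $T>T_0$, and let $\mu$ be any law on $H$ with finite second moment.*

1. *For every initial law absolutely continuous with respect to $\gamma_T$, equation (6) has a strong solution on $(T_0,T]$, and pathwise uniqueness holds.*
2. *Started from the law of $X_T$, the solution has the law of the time reversal. The time reversal is Brownian on $(T_0,T]$.*
3. *If $T_0=0$, the continuous version of $m_t(Y_t)$ converges almost surely in $H$ as $t\downarrow0$. The limit has law $\mu$ when $Y_T$ has the law of $X_T$. When $Y_T\sim\gamma_T$, its law is within $\frac12(\mathbb E|X_0|_T^2)^{1/2}$ of $\mu$ in total variation.*

*Proof (sketch).* Lemma 2 turns time reversal into a filtering problem, whose innovation process gives a weak solution. Two solutions with the same noise carry two posterior distributions for $X_0$. Their Hellinger distance grows only through the difference of the drifts, and that difference is controlled by the same distance. Both therefore vanish. Appendix B contains the full proof. ∎

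If $S_t$ is exponentially stable, then (4) shows that the error in part 3 decays exponentially in $T$.

### 3.2 Failure Below the Minimal Time

A converse must exclude processes that never destroy information, such as $B=0$.

**Assumption M (mixing).** There is $\omega>0$ with $\|S_r\|=O(e^{-\omega r})$. For each $x$ in a dense subset of $H$, there is $\tau$ with $|S_rx|_\tau=O(e^{-\omega r})$ as $r\to\infty$.

For an exponentially stable semigroup, this holds whenever $T_0<\infty$. It also holds whenever the eigenvectors of $A$ that can be steered to zero in some time span a dense subspace. In particular it holds for (1) with injective $C$.

**Theorem 5.** *Suppose that Assumption M holds and $0<s<T_0$. Then there are a finite time $t_*\in[s,T_0]$ and a compactly supported law $\mu$ with nonzero mean such that:*

1. *the law of $X_{t_*}$ is equivalent to $\gamma_{t_*}$;*
2. *for every $r\in(0,t_*)$, we have $m_r=0$ $\gamma_r$-almost everywhere;*
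3. *$M_t$ is not continuous in probability at $t_*$.*

*In particular, the time reversal is not Brownian on any interval $(a,T]$ containing $t_*$.*

*Proof (sketch).* We first find states tending to zero in $H$ whose cost at a time $t_*$ stays strictly below their cost at each earlier time. From them we build a random sparse series. Each term is nearly invisible at time $t_*$ and detectable slightly earlier. The data either contain the whole series or are zero. This alternative is undecided at $t_*$ and decided at every earlier time. Appendix C contains the full proof. ∎

**Corollary 6.** *Under Assumption M, the following are equivalent.*

- *(a) The system $\dot x=Ax+Bu$ is null controllable in every positive time.*
- *(b) For every data law with a second moment and every $T$, the time reversal is Brownian on $(0,T]$.*
- *(c) For every compactly supported data law, $M_t$ is continuous in probability on $(0,\infty)$.*

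*For function-valued processes, these are also equivalent to the strong Feller property.*

*Proof.* Theorem 4 gives (a)⇒(b), the remark after Definition 3 gives (b)⇒(c), and Theorem 5 gives (c)⇒(a). A function-valued Ornstein–Uhlenbeck process is strong Feller exactly when (a) holds (Da Prato and Zabczyk, 2014, Section 9.4). ∎

**Corollary 7.** *Let (2) be function-valued, and add the drift $BF(X_t)$ for a bounded Borel map $F:H\to E$. The new denoiser process has a continuous version on $(T_0,\infty)$ for every data law with a second moment. For the law of Theorem 5, it remains discontinuous at $t_*$.*

The proof is in Appendix C.4.

## 4 Algorithms and Discretizations

We discretize (6) by using the drift $h^{\hat x_k}$ on $(t_{k+1},t_k)$, where $\hat x_k$ is the current estimate of the data. By (5), the resulting scheme can be written without $J$.

> **Algorithm 1 (Sampling).**
> 1. Simulate the forward equation from zero and record $Z_{t_0},\dots,Z_{t_N}$.
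> 2. For $k=0,\dots,N$, set
> $$\hat Y_k=Z_{t_k}+\sum_{j<k}L_{t_k}(\Gamma_{t_{j+1}}-\Gamma_{t_j})\hat x_j,\qquad \hat x_k=\hat m_k(\hat Y_k).$$
> 3. Return $\hat x_N$.

Each step samples the bridge of (2) between $\hat x_k$ at time $0$ and $\hat Y_k$ at time $t_k$. For (1), the operator $L_t\Gamma_r$ with $t\le r$ is multiplication by $2\sinh(t/2)/(e^r-1)$. The algorithm then makes sense for every denoiser, and it is the ancestral sampler of Ho et al. (2020) with the bridge variance.

The failure in Theorem 5 affects this sampler directly.

**Theorem 8.** *Consider (1) with $C$ injective and trace class on an infinite-dimensional $H$. Let $t_*>0$, $x_0\in U\setminus\{0\}$ and $\varepsilon>0$. There is a compactly supported law $\mu$ with $\mathcal W_2(\mu,\delta_{x_0})\le\varepsilon$ that has properties 1–3 of Theorem 5 and the following further property. On every grid with $t_N<t_*\le t_0$, and for every version of the exact denoiser, Algorithm 1 returns $0$ almost surely. This remains true if it is started from the exact law of $X_T$.*

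The proof is in Appendix C.5.

**Remark.** The time-reversal theorem of PMRW (their Section 3.1) makes two assertions. The first, that the time reversal solves their reverse SDE, is unaffected. The second, that the score along the process has a continuous version for every data law on $H$, is contradicted by Theorem 8. Their proof applies Doob's inequality to the difference of the scores at two resolutions, but these scores are martingales for different filtrations.

## 5 Bounding the Distance to the Target Measure

Write $I_t$ for the mutual information between $X_0$ and $X_t$. It satisfies $I_t\le\frac12\mathbb E|X_0|_t^2$.

**Theorem 9.** *Let $\mathbb E\|X_0\|^2\le R^2$ and $\delta>T_0$. Suppose that the grid satisfies $\Delta_k\preceq\alpha(R^{-2}+G_{t_k})$ for all $k<N$, where $\alpha\le1$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(X_\delta)\,\|\,\mathrm{Law}(\hat Y_N)\big)\le\mathcal K:=R^2\|G_T\|+\tfrac12\mathrm{Loss}+\alpha(1+I_\delta). \tag{8}$$
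*If $X_0$ and $\hat m_N$ take values in the ball of radius $R$, then*
$$\mathcal W_2\big(\mu,\mathrm{Law}(\hat x_N)\big)\le\big(\mathbb E\|X_0-\hat m_N(X_\delta)\|^2\big)^{1/2}+2R\,\mathcal K^{1/4}. \tag{9}$$
*Suppose further that $G_\delta$ is trace class, and put $\mathcal L=\log\det(1+R^2G_\delta)$. For every $N\ge2\mathcal L$ there is a grid of at most $N$ steps, depending on the data only through $R$, for which*
$$\alpha(1+I_\delta)\le\mathcal L(2+\mathcal L)/N. \tag{10}$$
*The trace-class condition is automatic for a function-valued process with $T_0=0$.*

*Proof (sketch).* The discretization error of one step is at most the decrease of the posterior covariance over that step, measured by $\Delta_k$. The grid condition and summation by parts bound the total by the mutual information. Appendix D contains the full proof. ∎

The theorem covers denoisers that read and write only $D$ coordinates. On a fixed grid, the least achievable loss tends to zero as $D\to\infty$, by martingale convergence. The other terms of (8) do not depend on $D$.

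## 6 Choosing a Noising Process

If the process is function-valued and $T_0=0$, then $S_t=L_t\Gamma_t$ is Hilbert–Schmidt. So a function-valued noising process that works for all data must also blur. The white noise model $A=-\frac12$, $B=\mathrm{Id}$ has $T_0=0$ without blurring, but its states leave $H$.

### 6.1 Frequency-Dependent Damping

Let $C$ be trace class with eigenpairs $(c_k,e_k)$, where $c_k>0$. Put $Ae_k=-\frac12\lambda_ke_k$ and $Be_k=\sqrt{\lambda_kc_k}\,e_k$, with $\inf\lambda_k>0$ and $\sup\lambda_kc_k<\infty$. The invariant law is $\mathcal N(0,C)$, and Assumption M holds. Since $|e_k|_t^2=1/(c_k(e^{\lambda_kt}-1))$,
$$T_0=\limsup_{k\to\infty}\frac{\log(1/c_k)}{\lambda_k}.$$
Equation (1) has $\lambda_k=1$ and $T_0=\infty$. The SPDE proposed by PMRW has $\lambda_k=1/c_k$ and $T_0=0$. The much milder choice $\lambda_k=1+\log^2(1/c_k)$ also gives $T_0=0$. One can thus match $\mathcal N(0,C)$ to the data, as PMRW recommend, and keep a guarantee that does not depend on the match being correct.

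### 6.2 Noise on Part of the Domain

Let $A$ be the Dirichlet Laplacian on a bounded, smooth, connected domain in $\mathbb R^d$. Let $B$ inject white noise on an arbitrary nonempty open subset. This system is null controllable in every positive time, with
$$\|G_t\|\le e^{c/t},\qquad 0<t\le1 \tag{11}$$
(Lebeau and Robbiano, 1995; Fursikov and Imanuvilov, 1996). Noising one small patch therefore suffices to generate any distribution on $L^2$ of the whole domain with a second moment.

The number of steps is polynomial despite the exponential in (11). Let $\lambda_j$ be the eigenvalues of $-A$. By (4), $G_\delta\preceq\|G_{\delta/2}\|S_\delta$, so Weyl's law gives
$$\mathcal L\le\sum_j\log\big(1+R^2e^{2c/\delta-\lambda_j\delta}\big)=O(\delta^{-d-1}).$$
Suppose that $\sum_j\lambda_j^\beta x_j^2$ is bounded on the support of $\mu$, where $0<\beta\le1$. Estimating $X_0$ by the modes of $X_\delta$ with $\lambda_j\le\Lambda$ gives squared error $O(\Lambda^{-\beta}+\delta^\beta+\delta\Lambda^{d/2})$. For the best $\Lambda$ this is $O(\delta^\theta)$, where $\theta=\min\{\beta,2\beta/(2\beta+d)\}$.

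Take $\delta=\varepsilon^{2/\theta}$ and let $T$ be a large multiple of $\log(1/\varepsilon)$. Suppose that $\mathrm{Loss}\le\varepsilon^4$, and that $\hat m_N$ takes values in the ball of radius $R$ and is within $\varepsilon$ of $m_\delta$ in $L^2$. Theorem 9 then gives $\mathcal W_2$ error $O(\varepsilon)$ with $O(\varepsilon^{-4-4(d+1)/\theta})$ steps. We have not optimized this exponent.

### 6.3 A Single Scalar Brownian Motion

Let $A$ be the Dirichlet Laplacian on $(0,1)$, so that $\lambda_k=\pi^2k^2$. Let $E=\mathbb R$ and $Bu=ub$, where all sine coefficients $b_k$ of $b\in L^2(0,1)$ are nonzero.

The functions $e^{-\lambda_kr}$ have a biorthogonal family $(q_k)$ in $L^2(0,t)$ with $\|q_k\|\le e^{c(k+1/t)}$ (Fattorini and Russell, 1971; Benabdallah et al., 2014). The control $u(t-r)=-\sum_ke^{-\lambda_kt}x_kq_k(r)/b_k$ steers $x$ to zero whenever the series converges. Conversely, (3) gives $|e_k|_t\ge\sqrt{2\lambda_k}\,e^{-\lambda_kt}/|b_k|$. Hence Assumption M holds, and we recover the known formula
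$$T_0=\limsup_{k\to\infty}\frac{\log(1/|b_k|)}{\pi^2k^2}.$$
Every threshold in $[0,\infty]$ occurs. If $|b_k|\ge e^{-c'k}$ for some $c'$, then $T_0=0$ and (11) holds, so the rates of Section 6.2 apply. All the randomness in Algorithm 1 then comes from one scalar Brownian motion.

In this example the score does not exist. For every control, $|\langle L_tu,e_k\rangle|\le|b_k|\,\|u\|/\sqrt{2\lambda_k}$, so $b\notin\operatorname{ran}L_t$. The law of $X_t$ is equivalent to $\gamma_t$, and is therefore singular to each nontrivial translate of itself along $b$.

## 7 Summary

For a mixing linear noising process, the diffusion model is valid for all data exactly down to the minimal null-control time. Above that time, the control cost also supplies the reverse drift, the training norm and the time grid.

Our converse concerns the worst data law. Particular laws, including the two classes of PMRW, can behave well below $T_0$. We have not treated unbounded noise operators, and for nonlinear drifts we have characterized only the continuity of the denoiser.

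## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

Fix $\delta>T_0$ and $f\in C_c^1((0,T);E)$. Extend all functions by zero. Below, $c$ denotes constants that depend only on $f,\delta,T$ and the system. Let $\delta\le t-\epsilon<t\le T$, and put
$$w=P_tf,\qquad e=\|w\mathbf 1_{(0,\epsilon)}\|,\qquad y=L_\epsilon w,\qquad w^\epsilon(r)=w(r+\epsilon)\quad(r>0).$$
Boundedness of $B$ gives $\|y\|\le c\sqrt\epsilon\,e$. Since $S_{t-\epsilon}y+L_{t-\epsilon}w^\epsilon=L_tw=0$, the control $w'=w^\epsilon+\Gamma_{t-\epsilon}y$ lies in $\mathcal N_{t-\epsilon}$. Moreover,
$$\|\Gamma_{t-\epsilon}y\|\le c\sqrt\epsilon\,e,\qquad \|w^\epsilon\|^2=\|w\|^2-e^2,\qquad \langle f,w^\epsilon\rangle=\langle f(\cdot-\epsilon),w\rangle\ge\|w\|^2-c\epsilon .$$
Therefore
$$\|P_{t-\epsilon}f\|^2\ge2\langle f,w'\rangle-\|w'\|^2\ge\|w\|^2+e^2-c\sqrt\epsilon\,e-c\epsilon\ge\|P_tf\|^2-c\epsilon .$$
So the increasing function $t\mapsto\|P_tf\|^2$ is Lipschitz on $[\delta,T]$.

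For any $f,f'$, the total variation of $t\mapsto\|P_tf\|^2-\|P_tf'\|^2$ is at most $\|f-f'\|(\|f\|+\|f'\|)$. By density, $t\mapsto\|P_tf\|^2$ is absolutely continuous on $(T_0,T]$ for every $f$.

The family $(P_t)$ thus defines an absolutely continuous spectral measure on $(T_0,T]$, acting on $\mathcal N_T\ominus\bigcap_{t>T_0}\mathcal N_t$. Decompose this space into orthogonal cyclic subspaces with generators $f_j$, and write $d\|P_tf_j\|^2=p_j(t)\,dt$. Let $J$ send $\int\psi(t)\,dP_tf_j$ to the function $\psi\sqrt{p_j}$ in the $j$th coordinate, and let $J$ vanish on the orthogonal complement. ∎

### A.2 Proof of Lemma 2

Let $W'$ be an independent cylindrical Wiener process on $\ell^2$, and put
$$\bar W(f)=W(J^*f)+W'\big((1-JJ^*)f\big).$$
This is a cylindrical Wiener process. It is independent of $(X_0,X_T)$, because $\operatorname{ran}J^*\subset\mathcal N_T=(\operatorname{ran}L_T^*)^\perp$.

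Both $u=L_t^*\phi$ and $\Gamma_tX_0$ are orthogonal to $\mathcal N_t$, and $(1-P_T)\Gamma_t=\Gamma_T$. The two terms of $\Phi_t(X_T,\eta)(\phi)$ are therefore
$$W((1-P_T)u)+\langle u,(1-P_T)\Gamma_tX_0\rangle\qquad\text{and}\qquad W(P_Tu)+\langle u,P_T\Gamma_tX_0\rangle .$$
Their sum is $W(u)+\langle\phi,L_t\Gamma_tX_0\rangle=X_t(\phi)$. In particular $\mathcal G_t\subset\mathcal F_t$.

Since $B$ is injective, $\mathcal N_t=\bigcap_{r\in[t,T]}\ker L_r$. So the vectors $L_r^*\phi$ with $r\in[t,T]$ span a dense subspace of $\mathcal N_t^\perp$. It follows that $W(u)+\langle u,\Gamma_tX_0\rangle$ is $\mathcal G_t$-measurable for every $u\perp\mathcal N_t$. Applying this to $u=J^*f$, with $f$ supported in $(t,T)$, gives
$$\mathcal G_t\subset\mathcal F_t\subset\mathcal G_t\vee\sigma(W'). \tag{12}$$
The last assertion follows from the Markov property of $X$ and the independence of $W'$. ∎

## Appendix B. Proof of Theorem 4

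**Step 1: A weak solution.** Let $\mathbb P^x$ be the law of $(X_T,\eta)$ given $X_0=x$, and put $\mathbb P^\mu=\int\mathbb P^x\mu(dx)$. For $t>T_0$, the density of $\mathbb P^x$ with respect to $\mathbb P^0$ on $\mathcal F_t$ is
$$\Lambda_t^x=\exp\Big([y,\Gamma_Tx]+\int_t^T\langle h^x,d\eta\rangle-\tfrac12|x|_t^2\Big).$$
So $\mathbb P^\mu$ is equivalent to $\mathbb P^0$ on $\mathcal F_t$, with density $\Lambda_t=\int\Lambda_t^x\mu(dx)$.

This density is a strictly positive martingale in a Brownian filtration. Hence $\Lambda_t=\Lambda_T\exp(\int_t^T\langle\beta,d\eta\rangle-\frac12\int_t^T\|\beta\|^2dr)$ for a progressively measurable $\beta$. By Girsanov's theorem, $\widetilde W=\eta-\int\beta\,dr$ is a Wiener process under $\mathbb P^\mu$. By Lemma 2 and the tower property, $\eta-\int g_r(X_r)\,dr$ is also a martingale under $\mathbb P^\mu$. So $\beta_r=g_r(X_r)$ for almost every $r$, and the time reversal solves (6).

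The posterior density of $X_0$ with respect to $\mu$ is $\rho_t(x)=\Lambda_t^x/\Lambda_t$. Substituting $d\eta=\beta\,dr+d\widetilde W$ gives
$$\rho_t(x)=\rho_T(x)\exp\Big(\int_t^T\langle h^x-\beta,d\widetilde W\rangle-\tfrac12\int_t^T\|h^x-\beta\|^2dr\Big). \tag{13}$$
We take a version that is jointly measurable and continuous in $t$. Almost surely, for almost every $r$,
$$\int\rho_r\,d\mu=1,\qquad \beta_r=\int h_r^x\rho_r(x)\,\mu(dx),\qquad \int_t^T\!\!\int\|h_s^x\|^2\rho_s(x)\,\mu(dx)\,ds<\infty . \tag{14}$$
The last quantity is finite because its expectation is at most $\mathbb E|X_0|_t^2$.

**Step 2: Transfer to arbitrary solutions.** Let $v$ be the drift of any solution. Stop when $\int\|v\|^2dr$ reaches $n$, apply Girsanov's theorem, and let $n\to\infty$. This shows that the law of $(Y_T,\eta)$ on $[t,T]$ is absolutely continuous with respect to $\mathbb P^0$, and hence to $\mathbb P^\mu$. So (13) and (14) hold along the solution, with $v$ in place of $\beta$.

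**Step 3: Pathwise uniqueness.** Take two solutions with the same $Y_T$ and $\widetilde W$. Denote their drifts by $v^i$ and their densities by $\rho^i$. Put
$$a_r(x)=\sqrt{\rho^1_r(x)\rho^2_r(x)},\qquad \mathcal A_r=\int a_r\,d\mu,\qquad V_r=\int\|h_r^x\|^2(\rho^1_r+\rho^2_r)\,d\mu,\qquad d_r=\|v^1_r-v^2_r\|^2 .$$
Fatou's lemma gives $\int\rho_r^i\,d\mu\le1$ at all times, so $\mathcal A_r\le1$. By (14) and Cauchy–Schwarz, for almost every $r$,
$$d_r\le\int\big(\sqrt{\rho^1_r}-\sqrt{\rho^2_r}\big)^2d\mu\int\|h_r^x\|^2\big(\sqrt{\rho^1_r}+\sqrt{\rho^2_r}\big)^2d\mu\le4(1-\mathcal A_r)V_r. \tag{15}$$
By (13), the process $a_r(x)\exp(\frac18\int_r^Td_s\,ds)$ equals $\rho_T(x)$ times the stochastic exponential of $\int\langle h^x-\frac12(v^1+v^2),d\widetilde W\rangle$.

Fix $t>T_0$. Going down from $T$, let $\tau$ be the first time at which $\int_\tau^TV\,dr=n$, or $t$ if that comes first. Since $\|v^i\|^2\le V$, the stochastic exponential is a true martingale up to $\tau$ for each $x$. Put $w_r=\exp(-\int_r^TV\,ds)$. Integration by parts for fixed $x$, followed by Tonelli's theorem, gives
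$$\mathbb E[w_\tau\mathcal A_\tau]=1-\mathbb E\int_\tau^Tw_r\mathcal A_r\big(\tfrac18d_r+V_r\big)dr,\qquad \mathbb E[w_\tau]=1-\mathbb E\int_\tau^Tw_rV_r\,dr .$$
Subtracting and using (15),
$$0\le\mathbb E[w_\tau(1-\mathcal A_\tau)]=\mathbb E\int_\tau^Tw_r\big(\tfrac18\mathcal A_rd_r-(1-\mathcal A_r)V_r\big)dr\le-\tfrac18\,\mathbb E\int_\tau^Tw_rd_r\,dr .$$
So $v^1=v^2$ on $[\tau,T]$. By (14), $\tau=t$ for large $n$, and $t>T_0$ was arbitrary.

**Step 4: Conclusion.** Weak existence and pathwise uniqueness imply that $\eta$ is a non-anticipating function of $(Y_T,\widetilde W)$. This is the Yamada–Watanabe theorem, in the general form of Kurtz (2014). The law of $X_T$ is equivalent to $\gamma_T$, so the same function solves (6) for every admissible initial law. Also $\mathcal F_t$ is generated by $X_T$ and $\widetilde W$, so Lemma 2 gives part 2.

Suppose $T_0=0$. Since $X_t(\phi)\to\langle X_0,\phi\rangle$ in $L^2$, the variable $X_0$ is measurable for $\bigvee_{t>0}\mathcal F_t$. Martingale convergence gives $M_t\to X_0$ almost surely. Finally, convexity gives $\mathrm{KL}(\mathrm{Law}(X_T)\|\gamma_T)\le\frac12\mathbb E|X_0|_T^2$, and Pinsker's inequality completes part 3. ∎

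## Appendix C. Proofs of the Converse Results

### C.1 Critical Sequences

Call a sequence $(z_k)$ *critical at $t_*$* if $z_k\to0$ in $H$ and
$$\limsup_k|z_k|_{t_*}<\liminf_k|z_k|_r\qquad\text{for every }r\in(0,t_*).$$

**Lemma 10.** *Under Assumption M, if $0<s<T_0$, there is a critical sequence at some finite $t_*\ge s$.*

*Proof.* **Step 1: A gap between two times.** We claim that there are $t>s$, $\kappa>1$ and $x_k\to0$ with $|x_k|_t\le1$ and $|x_k|_s\ge\kappa$. Suppose not. Then for all $t>s$ and $\kappa>1$ there is a constant $K$ with
$$|x|_s\le\kappa|x|_t+K\|x\|\qquad\text{for all }x\in H. \tag{16}$$
Indeed, counterexamples to (16) with $K=k$, scaled so that $|x|_t+k\|x\|/\kappa=1$, would form such a sequence.

Apply (16)   with $t=s+1$ and $\kappa=e^{\omega/2}$, and use $|x|_{s+1}\le|S_1x|_s$. Iteration gives
$$|x|_s\le\kappa^n|S_nx|_s+K\sum_{j<n}\kappa^j\|S_jx\|\le\kappa^n|S_nx|_s+K'\|x\|,$$
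with $K'$ independent of $n$ and $x$.

Let $x$ be in the dense set of Assumption M. By (4) we may take $\tau>s$. Then (16) with $t=\tau$ gives $|S_nx|_s=O(e^{-\omega n})$. Letting $n\to\infty$ yields $|x|_s\le K'\|x\|$. Lower semicontinuity extends this to all of $H$, which contradicts $s<T_0$.

**Step 2: Locating the gap.** By Helly's theorem, we may assume that $|x_k|_r\to f(r)\in[0,\infty]$ for every $r>0$. The limit $f$ is nonincreasing. Put
$$t_*=\inf\{r:f(r)\le1\}\in[s,t].$$
Pass to a subsequence and rescale by factors tending to one. We may then assume that $|x_k|_{t_*+\epsilon_k}\le1$ for some $\epsilon_k\downarrow0$.

Let $u_k$ be the optimal control for this horizon, and follow it for time $\epsilon_k$:
$$z_k=S_{\epsilon_k}x_k+L_{\epsilon_k}u_k,\qquad e_k=\|u_k\mathbf 1_{(0,\epsilon_k)}\|^2 .$$
Then $z_k\to0$, since $\|L_\epsilon\|=O(\sqrt\epsilon)$. We may assume that $e_k\to e$. Splitting and concatenating controls gives
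$$|z_k|_{t_*}^2\le1-e_k,\qquad |z_k|_r^2\ge|x_k|_{r+\epsilon_k}^2-e_k .$$
For $r<r'<t_*$, it follows that $\liminf|z_k|_r^2\ge f(r')^2-e>1-e\ge\limsup|z_k|_{t_*}^2$. ∎

### C.2 One Hidden Signal

**Lemma 11.** *Let $(z_k)$ be critical at $t_*$. Let $r\in(0,t_*)$ and $\varepsilon,\varrho>0$. There are $x_1,\dots,x_n$ and $\phi_1,\dots,\phi_n$ in $H$ such that:*

- *(a) $\|x_i\|\le\varrho$, $|x_i|_{t_*}<\infty$ and $\langle S_rx_i,\phi_i\rangle>1$;*
- *(b) $\mathbb P(\max_i|Z_r(\phi_i)|>1)\le\varepsilon$;*
- *(c) if $\zeta=\sigma x_I$ for an independent uniform sign $\sigma$ and index $I$, the law of $Z_{t_*}+S_{t_*}\zeta$ is within $\varepsilon$ of $\gamma_{t_*}$ in total variation.*

*Proof.* Choose numbers with
$$\limsup|z_k|_{t_*}<a_-<a<a_+<\liminf|z_k|_r .$$
Put $q=a_-/a<1$ and $\lambda=\sqrt{2\log n}$. By (3), for large $k$ there is $\psi_k$ with $\|L_r^*\psi_k\|\le1$ and $\langle S_rz_k,\psi_k\rangle\ge a_+$. We take
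$$x_i=\lambda z_{k_i}/a,\qquad \phi_i=\psi_{k_i}/\lambda,$$
choosing first $n$ and then the indices $k_i$. Part (a) holds for large indices. A union bound shows that the probability in (b) is at most $1/\lambda$.

For (c), convexity and symmetry allow us to fix $\sigma=1$. Put $u_i=\Gamma_{t_*}x_i$, so that $\|u_i\|\le q\lambda$. The likelihood ratio is $n^{-1}\sum_i\ell_i$, where $\ell_i=\exp(W(u_i)-\frac12\|u_i\|^2)$. Choose $p\in(1,2]$ with $pq^2<1$, and put $\vartheta=(p-1)(1-pq^2)>0$. Then
$$\mathbb E\sum_i(\ell_i/n)^p\le n^{1-p}e^{p(p-1)q^2\lambda^2/2}=n^{-\vartheta}. \tag{17}$$
Suppose first that the $u_i$ are orthogonal, so that the $\ell_i$ are independent. The von Bahr–Esseen inequality states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centred $\xi_i$. It gives
$$\mathbb E\Big|n^{-1}\sum_i\ell_i-1\Big|^p\le4n^{-\vartheta}. \tag{18}$$
Fix $n$ so large that $1/\lambda\le\varepsilon$ and $4n^{-\vartheta}\le(\varepsilon/2)^p$.

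In general, the vectors $\Gamma_{t_*}z_k$ are bounded for large $k$ and lie in $\overline{\operatorname{ran}}\,L_{t_*}^*$. They tend weakly to zero, because $\langle\Gamma_{t_*}z_k,L_{t_*}^*\phi\rangle=\langle S_{t_*}z_k,\phi\rangle\to0$. We can therefore choose the $k_i$ so that the off-diagonal entries of the Gram matrix of the $u_i$ are arbitrarily small. For fixed $n$, the quantity $\mathbb E|n^{-1}\sum\ell_i-1|$ is uniformly continuous on bounded sets of Gram matrices. This proves (c). ∎

### C.3 Proof of Theorem 5

**Construction.** Take a critical sequence from Lemma 10, a horizon $T>t_*$, and times $r_j\uparrow t_*$. For $j=1,2,\dots$, apply Lemma 11 with $r=r_j$, $\varepsilon=2^{-j}$ and a radius $\varrho_j\le2^{-j}$. This gives vectors $x_i^j,\phi_i^j$ and a margin
$$\kappa_j=\min_i\langle S_{r_j}x_i^j,\phi_i^j\rangle-1>0 .$$
At stage $j$, choose $\varrho_j$ so small that
$$\|x\|\le\varrho_j\quad\Longrightarrow\quad|\langle S_{r_l}x,\phi_i^l\rangle|\le2^{-j}\kappa_l\quad\text{for all }l<j\text{ and all }i. \tag{19}$$

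Let $\zeta_j=\sigma_jx^j_{I_j}$ be independent, as in Lemma 11(c). Fix $x_0\ne0$ with $|x_0|_{t_*}<\infty$; any late term of the critical sequence will do. Let $\chi$ be an independent nondegenerate Bernoulli variable, and let $\mu$ be the law of
$$X_0=\chi\Big(x_0+\sum_{j\ge1}\zeta_j\Big).$$
The series converges uniformly and each term has finite range, so $\mu$ has compact support. Its mean is $\mathbb P(\chi=1)x_0\ne0$.

**Part 1.** Let $\nu_j$ be the law of $Z_{t_*}+S_{t_*}(x_0+\zeta_1+\dots+\zeta_j)$. Each $\nu_j$ is absolutely continuous with respect to $\gamma_{t_*}$. Convolution does not increase total variation, so $\|\nu_j-\nu_{j-1}\|_{\mathrm{TV}}\le2^{-j}$. The $\nu_j$ therefore converge in total variation, necessarily to the law of $X_{t_*}$ given $\chi=1$. That law is thus absolutely continuous with respect to $\gamma_{t_*}$, which is the law of $X_{t_*}$ given $\chi=0$.

**Part 2.** Let $E_j=\{\max_i|X_{r_j}(\phi_i^j)|>1\}$. On $\{\chi=0\}$, Lemma 11(b) and Borel–Cantelli show that only finitely many $E_j$ occur.

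On $\{\chi=1\}$, condition (19) gives
$$X_{r_j}(\phi^j_{I_j})=a_j+\sigma_j\langle S_{r_j}x^j_{I_j},\phi^j_{I_j}\rangle+\mathrm{err}_j,\qquad |\mathrm{err}_j|\le\kappa_j/2,$$
where $a_j$ depends only on $W$, $\zeta_1,\dots,\zeta_{j-1}$ and $I_j$. So $E_j$ occurs whenever $\sigma_ja_j\ge0$. Given those variables, this has probability at least $\frac12$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur.

Thus $\chi$ is $\mathcal G_r$-measurable for every $r<t_*$. Since $X_0=\chi X_0$, we obtain $M_r=\chi M_r$. On $\{\chi=0\}$ we have $X_r=Z_r$, and part 2 follows.

**Part 3.** Suppose that $M_t$ were continuous in probability at $t_*$. Then $M_{t_*}=0$ on $\{\chi=0\}$, so $m_{t_*}=0$ $\gamma_{t_*}$-almost everywhere. By part 1, $M_{t_*}=0$ almost surely. This contradicts $\mathbb EM_{t_*}=\mathbb EX_0\ne0$. Finally, Theorem 4 forces $t_*\le T_0$. ∎

### C.4 Proof of Corollary 7

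The nonlinear process on $[0,T]$ is obtained from the linear one by a Girsanov density $\mathcal D>0$, with $\mathcal D\in L^2$ and $\mathbb E[\mathcal D\mid X_0]=1$. It is Markov, so its denoiser process is
$$\mathbb E[\mathcal DX_0\mid\mathcal G_t]\big/\mathbb E[\mathcal D\mid\mathcal G_t].$$
For $t>T_0$, (12) allows us to replace $\mathcal G_t$ by the Brownian filtration $\mathcal F_t$. The ratio therefore has a continuous version.

The proof of part 3 above used three facts:

- $\mathbb EX_0\ne0$;
- $\chi$ is $\mathcal G_r$-measurable for $r<t_*$;
- the law of $X_{t_*}$ is absolutely continuous with respect to its law given $\chi=0$.

The change of measure preserves all three. ∎

### C.5 Proof of Theorem 8

Here $|x|_t=\|x\|_U/\sqrt{e^t-1}$. So the $U$-orthonormal eigenvectors $z_k=\sqrt{c_k}\,e_k$ are critical at every $t_*$. Run the construction of C.3 with the given $x_0$, using disjoint indices in different blocks. Taking $\mathbb P(\chi=0)$ and $\sum_j\varrho_j$ small gives $\mathcal W_2(\mu,\delta_{x_0})\le\varepsilon$. In block $j$, enlarge $n$ so that $(\lambda/a)n^{-\vartheta/p}\le2^{-j}$.

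We first show that $m_t(y)\in U$ for $\gamma_t$-almost every $y$ when $t\ge t_*$. We have
$$m_t(y)=\mathbb P(\chi=1\mid X_t=y)\Big(x_0+\sum_j\bar\zeta_j\Big),\qquad \bar\zeta_j=\mathbb E[\zeta_j\mid\chi=1,X_t=y].$$
Each $\bar\zeta_j$ depends only on the coordinates of $y-S_tx_0$ in block $j$. Since $x_0\in U$, we may compute as if $y-S_tx_0$ had law $\gamma_t$.

Let $\ell_i^\pm$ be the likelihood ratios of $\pm x_i^j$ at time $t$, and put $w_i=(\ell_i^++\ell_i^-)/(2n)$. Orthogonality and $p\le2$ give
$$\|\bar\zeta_j\|_U\le\frac{(\lambda/a)\big(\sum_iw_i^p\big)^{1/p}}{\sum_iw_i}.$$
The estimates (17) and (18) remain valid for $t\ge t_*$, because the costs only decrease. By (17), the numerator has expectation at most $2^{-j}$. By (18), the denominator tends to $1$ almost surely as $j\to\infty$. So $\sum_j\|\bar\zeta_j\|_U<\infty$, as claimed. For $t<t_*$, we already know that $m_t=0$ $\gamma_t$-almost everywhere.

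Both choices of initial law are absolutely continuous with respect to $\gamma_T$. A step of Algorithm 1 applies the reverse transition kernel of $Z$, whose covariance is a positive multiple of $C$, and then shifts by a multiple of $\hat x_k$. When $\hat x_k\in U$, this preserves absolute continuity. By induction, $\mathrm{Law}(\hat Y_k)\ll\gamma_{t_k}$ and $\hat x_k\in U$ for every $k$. Since $t_N<t_*$, we conclude that $\hat x_N=0$ almost surely. ∎

## Appendix D. Proof of Theorem 9

Assume that the loss is finite. Put $\Sigma_k=\mathbb E\,\mathrm{Cov}(X_0\mid X_{t_k})$. These are decreasing positive operators of trace at most $R^2$.

**Step 1: The path divergence.** The sampler is the image under $\Phi$ of a law whose density with respect to $\mathbb P^0$ is
$$\hat\Lambda=\prod_{k<N}\exp\Big(\int_{t_{k+1}}^{t_k}\langle h^{\hat x_k},d\eta\rangle-\tfrac12\|\hat x_k\|_k^2\Big).$$
By data processing, the left side of (8) is at most $\mathbb E\log(\Lambda_\delta/\hat\Lambda)$, evaluated along the true process. Use $I_\delta=\mathbb E\log(\Lambda_\delta^{X_0}/\Lambda_\delta)$ and $d\eta=h^{X_0}dr+d\bar W$. This gives
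$$\mathbb E\log\frac{\Lambda_\delta}{\hat\Lambda}=\tfrac12\mathbb E|X_0|_T^2+\tfrac12\sum_k\operatorname{tr}(\Delta_k\Sigma_k)+\tfrac12\mathrm{Loss}-I_\delta. \tag{20}$$

**Step 2: Information gained in one step.** Evaluate (13) at $x=X_0$, where $d\widetilde W=(h^{X_0}-\beta)dr+d\bar W$. Taking expected logarithms gives Duncan's formula,
$$I_{t_{k+1}}-I_{t_k}=\tfrac12\,\mathbb E\int_{t_{k+1}}^{t_k}\|h_r^{X_0}-\beta_r\|^2dr .$$
On this interval, the path $\beta$ is $\mathcal F_{t_{k+1}}$-measurable. Among such paths, the best $L^2$ approximation to $h^{X_0}$ is $h^{M_{t_{k+1}}}$. Hence, by (5),
$$I_{t_{k+1}}-I_{t_k}\ge\tfrac12\operatorname{tr}(\Delta_k\Sigma_{k+1}). \tag{21}$$
So (20) is at most
$$\tfrac12R^2\|G_T\|+\tfrac12\mathrm{Loss}+\tfrac12\sum_k\operatorname{tr}\big(\Delta_k(\Sigma_k-\Sigma_{k+1})\big).$$

**Step 3: Summation by parts.** The grid condition bounds the last sum by $\alpha$ times
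$$1+\sum_k\operatorname{tr}\big(G_{t_k}(\Sigma_k-\Sigma_{k+1})\big)=1+\operatorname{tr}(G_T\Sigma_0)-\operatorname{tr}(G_\delta\Sigma_N)+\sum_k\operatorname{tr}(\Delta_k\Sigma_{k+1}).$$
By (21), this is at most $1+R^2\|G_T\|+2I_\delta$, which proves (8).

For (9), use the triangle inequality through the law of $\hat m_N(X_\delta)$. Two laws on a ball of radius $R$ satisfy $\mathcal W_2^2\le4R^2\,\mathrm{TV}$, and Pinsker's inequality applies.

**Step 4: The grid.** If $G_\delta$ is trace class, then (5) and dominated convergence make $t\mapsto G_t$ continuous in trace norm on $[\delta,T]$. Choose the grid so that $\log\det(1+R^2G_t)$ increases by at most $\mathcal L/N$ at each step. The operator
$$(1+R^2G_{t_k})^{-1/2}(1+R^2G_{t_{k+1}})(1+R^2G_{t_k})^{-1/2}$$
dominates the identity and has determinant at most $e^{\mathcal L/N}$. Its norm obeys the same bound. So we may take $\alpha=e^{\mathcal L/N}-1\le2\mathcal L/N\le1$.

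Let $(\nu_j,f_j)$ be the eigenpairs of $G_\delta$ with $\nu_j>0$. The variables
$$[X_\delta,\Gamma_\delta f_j]/\sqrt{\nu_j}=\sqrt{\nu_j}\,\langle X_0,f_j\rangle+\xi_j$$
are sufficient for $X_0$, and the $\xi_j$ are independent standard Gaussians. The capacity bound for parallel Gaussian channels gives $I_\delta\le\frac12\sum_j\log(1+R^2\nu_j)=\mathcal L/2$. This proves (10).

Finally, suppose that the process is function-valued and $T_0=0$. Then $S_{\delta/2}=L_{\delta/2}\Gamma_{\delta/2}$ is Hilbert–Schmidt, and $G_\delta\preceq S_{\delta/2}^*G_{\delta/2}S_{\delta/2}$ by (4). So $G_\delta$ is trace class. ∎
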